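# The Optimal Approximation Factor of a Given Class of Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a class $\mathcal Q$ of densities. A learner receives samples from an arbitrary density $p$ and has to output $q$ with $\mathsf{TV}(p,q)\le\alpha\cdot\mathsf{opt}+\epsilon$, where $\mathsf{opt}$ is the distance from $p$ to $\mathcal Q$. How small can $\alpha$ be for this particular $\mathcal Q$?

Bousquet, Kane and Moran showed that the worst case over classes is $3$ for proper learners and $2$ for improper ones. We determine both factors for every finite, or totally bounded, class. For a finite class the optimal proper factor is
$$\sup_p\ \min_{q\in\mathcal Q}\ \max_{c\in\mathcal Q}\ \frac{1-\int \min(p,c)\min(q,c)/c}{1-\int\min(p,c)},$$
and the improper factor has an analogous description. Each is attained with $O(\log|\mathcal Q|/\epsilon^2)$ samples, and no number of samples gives a smaller one.

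For a regular parametric model we deduce that, locally, the improper factor is exactly $2$ and the proper factor is one plus a projection constant of the tangent space in $L_1$. The proper factor is $1+2/\sqrt3$ for Gaussian means in the plane and $5/2$ for Laplace means in $\mathbb R^3$. Gaussian means are properly learnable with factor $2.6$ in every dimension. For translates of a cube, the improper and proper factors are $3/2$ and $2$.

## 1 Introduction

In agnostic density estimation, a learner knows a class $\mathcal Q$ and sees independent samples from a target $p$ about which nothing is assumed. Its error in total variation is compared with that of the best member of $\mathcal Q$. In general the comparison costs a multiplicative factor, however large the sample is. We ask how this factor depends on $\mathcal Q$. We count samples and disregard running time.

### 1.1 Why a Given Class?

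The factors $2$ and $3$ are optimal in the sense that no smaller numbers work for all classes. A statistician, however, works with one class, such as the Gaussians. A lower bound for another class does not say whether her estimator can be improved. It turns out that for standard models the factor $3$ can be improved, and for some of them so can the factor $2$.

### 1.2 Why Proper?

A proper learner outputs a member of the model, and so returns parameters that can be interpreted. The class that separates proper from improper learning in [BKM19] consists of two densities with nothing between them. One might suspect that the separation disappears when the parameters vary continuously. We show that, locally, it does disappear for regular models with one parameter. With two or more parameters it persists under a mild condition.

### 1.3 Is the Triangle Inequality Tight?

The factor $2$ is obtained by bounding $\mathsf{TV}(p,q)$ by $\mathsf{TV}(p,c)+\mathsf{TV}(c,q)$, where $c$ is the best member of the class. The matching lower bounds make this inequality nearly tight, by hiding in $p$ spikes and holes that are too narrow to detect. But a hole cannot be deeper than the density in which it is dug. The exact quantity that accounts for this is
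$$\mathsf{TV}_c(p,q):=1-\int\frac{(p\wedge c)(q\wedge c)}{c},\tag{1}$$
where $\wedge$ is the minimum and the integrand is $0$ where $c=0$. We call it the *total variation through $c$*. It is the error that an adversary can force on the output $q$, using a target that looks like $p$ and is as close to $c$ as $p$ is.

### 1.4 Problem Definition

Let $\Delta$ be the set of probability densities on $\mathbb R^k$, and let $\emptyset\ne\mathcal Q\subseteq\mathcal R\subseteq\Delta$. We say that $\mathcal Q$ is *$\alpha$-learnable by $\mathcal R$* if for all $\epsilon,\delta\in(0,1)$ there are a number $m$ and a possibly randomized algorithm with the following property. Given $m$ samples from any $p\in\Delta$, it outputs $q\in\mathcal R$ such that, with probability at least $1-\delta$,
$$\mathsf{TV}(p,q)\le\alpha\cdot\mathsf{opt}+\epsilon,\qquad \mathsf{opt}=\inf_{c\in\mathcal Q}\mathsf{TV}(p,c).$$
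Let $\alpha(\mathcal Q,\mathcal R)$ be the infimum of all such $\alpha\ge1$. The *proper factor* of $\mathcal Q$ is $\alpha(\mathcal Q,\mathcal Q)$, and its *improper factor* is $\alpha(\mathcal Q,\Delta)$.

We write $N(\mathcal Q,\gamma)$ for the smallest size of a subset of $\mathcal Q$ that is a $\gamma$-net in $L_1$. The class is *totally bounded* if this is finite for all $\gamma>0$.

**Regular models.** Let $\Theta\subseteq\mathbb R^d$ be open, with $d\geq 1$. A model $\mathcal M=\{q_\theta:\theta\in\Theta\}$ is *regular* if $\theta\mapsto q_\theta$ is a continuously differentiable map into $L_1$, has injective derivative, and is a homeomorphism onto its image.

Fix $\theta_0\in\Theta$. The *tangent space* $E\subset L_1$ is the range of the derivative at $\theta_0$. The *scores* are the functions $f/q_{\theta_0}$ with $f\in E$, viewed as random variables under $q_{\theta_0}$. Put $\mathcal Q_r=\{q_\theta:|\theta-\theta_0|\le r\}$. The *local* proper and improper factors at $\theta_0$ are
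$$\lim_{r\to0}\alpha(\mathcal Q_r,\mathcal M)\qquad\text{and}\qquad\lim_{r\to0}\alpha(\mathcal Q_r,\Delta).$$
The limits exist by monotonicity, and they bound the corresponding factors of $\mathcal M$ from below.

### 1.5 Previous Related Work

The proper factor $3$ is due to Yatracos [Yat85]; see also [DL01, MS08]. Chan et al. [CDSS14] showed that no factor below $2$ works for all classes. Bousquet, Kane and Moran [BKM19] attained $2$ for all finite classes and showed that proper learners need $3$.

The sample complexity of factor $2$ was made nearly optimal in [BBEKM21]. It was made optimal by Kale, Shaeiri and Talwar [KST26] and, independently, by Aamand et al. [AACSSZ26]. For learners that output a mixture of $n$ given densities, the worst-case factor is $3-2/n$ [AACS26]. The optimality statements in all these works concern the worst class.

We borrow two techniques from them. Hiding random structure in small blocks comes from [CDSS14, BKM19, AACS26]. Running multiplicative weights on linearized constraints, with one sample per round, follows [KST26] (see also [AACSSZ26]), and we combine it with Blackwell's approachability argument [Bla56].

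On the geometric side, projections onto hyperplanes were studied by Bohnenblust [Boh38], and their relation to intersections of balls by Grünbaum [Grü59, Grü60]. Robust statistics studies the related problem of minimizing the bias of a parameter estimate under contamination [Hub64, DoL88]. Directional medians were combined with Jung's theorem for that purpose in [DKK+18].

### 1.6 Main Results

For $\alpha\in[1,3]$, consider the following condition, which involves no samples:
$$\inf_{q\in\mathcal R}\ \sup_{c\in\mathcal Q}\ \big[\mathsf{TV}_c(p,q)-\alpha\,\mathsf{TV}(p,c)\big]\le0\qquad\text{for every }p\in\Delta.\tag{$C_\alpha$}$$

**Theorem 1 (Upper bound, every class).** *Let $\mathcal Q$ be totally bounded, and let $\mathcal R$ be totally bounded or equal to $\Delta$. If $(C_\alpha)$ holds, then $\mathcal Q$ is $\alpha$-learnable by $\mathcal R$ with*
$$m=O\Big(\frac{\log N(\mathcal Q,\epsilon/20)+\log N(\mathcal R,\epsilon/20)+\log(2/\delta)}{\epsilon^2}\Big).$$
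*The term involving $\mathcal R$ is omitted when $\mathcal R=\Delta$.*

We prove Theorem 1 in Section 3.

**Theorem 2 (Lower bound, every class).** *Let $\mathcal Q$ be totally bounded and let $\mathcal R\supseteq\mathcal Q$ be arbitrary. If $(C_\alpha)$ fails, then $\mathcal Q$ is not $\alpha$-learnable by $\mathcal R$.*

We prove Theorem 2 in Section 4.

Thus the proper and improper factors are each the least $\alpha$ that satisfies the corresponding $(C_\alpha)$. For a class of size $n$, every factor in $[1,3]$ is either impossible or attainable with $O(\log(2n/\delta)/\epsilon^2)$ samples.

We next evaluate the condition for parametric models. Let $\kappa(E)$ be the least $\kappa$ such that for every $h\in L_1$ with $\int h=0$ there is $e\in E$ with
$$\|e-f\|_1\le\kappa\,\|h-f\|_1\qquad\text{for all }f\in E.\tag{2}$$
For $h\notin E$, this says that the projection of $E+\mathbb Rh$ onto $E$ that sends $h$ to $e$ has norm at most $\kappa$. In particular $\kappa(E)\ge1$.

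**Theorem 3 (Regular models).** *At every point of a regular model, the local improper factor is $2$ and the local proper factor is $1+\kappa(E)$.*

**Theorem 4 (The cost of being proper).** *The local proper factor of a regular model with $d$ parameters has the following properties.*

1. *It is at most $3-\frac2{d+1}$. This is attained for every $d$. For $d=3$ it is attained by the Laplace model $q_\theta(x)=\frac18e^{-\|x-\theta\|_1}$.*
2. *It exceeds $2$ if $d\ge2$ and no nonzero score vanishes with positive probability.*
3. *It is at most $3-\frac1{82C^2}$, whatever $d$ is, if every score $s$ satisfies $(\mathbb Es^2)^{1/2}\le C\,\mathbb E|s|$.*

For example, consider Gaussians with unknown mean and covariance. The scores are polynomials of degree at most two, so item 2 applies, and item 3 applies with $C=9$ by hypercontractivity. We prove Theorems 3 and 4 in Section 5.

**Theorem 5 (Gaussians and cubes).** *Let $J_d=\sqrt{2d/(d+1)}$.*

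1. *The class $\{N(\theta,I_d):\theta\in\mathbb R^d\}$ has a proper learner that uses $O((d+\log(1/\delta))/\epsilon^2)$ samples and, with probability at least $1-\delta$, has error at most*
$$\min\big\{2.6\,\mathsf{opt},\ (1+J_d)\,\mathsf{opt}+O(\mathsf{opt}^3)\big\}+\epsilon.$$
2. *For $d\ge2$, its local proper factor lies in $[1+2/\sqrt3,\ 1+J_d]$. The lower bound persists when $\mathsf{opt}$ is promised to be below any fixed positive constant.*
3. *For $d=1$, its proper and improper factors both equal $2$.*
4. *The uniform densities on the cubes $\theta+[0,1]^d$, $\theta\in[0,1]^d$, have improper factor $3/2$ and proper factor $2$.*

We prove Theorem 5 in Section 6. The table collects the values.

| Class | Improper | Proper |
|---|---|---|
| Translates of a cube | $3/2$ | $2$ |
| $N(\theta,1)$ | $2$ | $2$ |
| $N(\theta,I_2)$, local | $2$ | $1+2/\sqrt3\approx2.155$ |
| $N(\theta,I_d)$ with $d\ge3$, local | $2$ | in $[1+2/\sqrt3,\ 1+\sqrt2)$ |
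| Laplace in $\mathbb R^3$, local | $2$ | $5/2$ |
| Worst regular model with $d$ parameters, local | $2$ | $3-2/(d+1)$ |
| Supremum over finite classes [BKM19] | $2$ | $3$ |

**Proofs overview.** The bracket in $(C_\alpha)$ dominates $\mathsf{TV}(p,q)-\alpha\mathsf{TV}(p,c)$. Unlike that difference, it is concave in $p$. It is therefore bounded by its tangents, which are expectations under $p$ and can be estimated from a single sample. Multiplicative weights chooses the tangents, and this gives Theorem 1.

For Theorem 2 we build a random target with mean $p$. Where $p\le c$, it takes the values $0$ and $c$. Elsewhere it equals $c$, apart from narrow spikes. Its distance from any output $q$ is essentially at least $\mathsf{TV}_c(p,q)$.

In a regular model the holes are locally deep enough, and the triangle inequality is tight to first order. Condition $(C_\alpha)$ then becomes (2).

### 1.7 Open Questions and Future Research

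We have not evaluated $\kappa(E)$ for Gaussian means when $d\ge3$. We conjecture that it remains $2/\sqrt3$. Two further questions are the following.

- Can the optimal factors of a finite class be attained in nearly linear time, as the worst-case factors can [KST26, AACSSZ26]?
- Does $(C_\alpha)$ characterize learnability for every class whose Yatracos sets have finite VC dimension?

## 2 Preliminaries

**Standard notation.** We write $\|\cdot\|$ for the $L_1$ norm, $|\cdot|$ for the Euclidean norm, and $t_+=\max(t,0)$. For densities,
$$\mathsf{TV}(p,q)=\tfrac12\|p-q\|=\int(q-p)_+=1-\int p\wedge q.$$
A quotient by $c$ is taken to be $0$ where $c=0$. The standard normal distribution function is $\Phi$.

**Step densities.** A *grid* is a finite family of disjoint congruent cubes. A *step density* is constant on each cube and vanishes elsewhere. Finitely many densities can be approximated in $L_1$, to any accuracy, by step densities on a common grid.

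### 2.1 Total Variation Through a Density

Fix $\alpha\in[1,3]$ and write
$$\Lambda_c(q,p)=\mathsf{TV}_c(p,q)-\alpha\,\mathsf{TV}(p,c).$$
Substituting $p\wedge c=c-(c-p)_+$, and likewise for $q$, in (1) gives
$$\mathsf{TV}_c(p,q)=\mathsf{TV}(p,c)+\mathsf{TV}(q,c)-\int\frac{(c-p)_+(c-q)_+}{c},\tag{3}$$
$$\Lambda_c(q,p)=\mathsf{TV}(q,c)-\int\Big(\alpha-\frac{q\wedge c}{c}\Big)(c-p)_+.\tag{4}$$

**Claim 6.** *For densities $p,q,c$:*

1. *$\max\{\mathsf{TV}(p,q),\mathsf{TV}(q,c)\}\le\mathsf{TV}_c(p,q)\le\mathsf{TV}(p,c)+\mathsf{TV}(q,c)$.*
2. *$\Lambda_c(q,p)$ is convex in $q$ and concave in $p$.*
3. *$\Lambda_c(q,p)$ is $3$-Lipschitz in each of $p,q,c$ with respect to $\|\cdot\|$.*

*Proof.* The integrand in (1) is at most $p\wedge q\wedge c$. With (3), this gives item 1. Convexity in $q$ follows from (1), and concavity in $p$ follows from (4) because $\alpha\ge1$.

The integrand in (1) is clearly $1$-Lipschitz in the values of $p$ and $q$. As $c$ increases, it equals first $c$, then $p\wedge q$, and then $pq/c$ once $c\ge\max(p,q)$. So it is $1$-Lipschitz in $c$ too. The term $\alpha\mathsf{TV}(p,c)$ is $\frac32$-Lipschitz, and item 3 follows. ∎

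Item 1 recovers the known factors. The choice $q=p$ gives $(C_2)$ for $\mathcal R=\Delta$, and choosing $q\in\mathcal Q$ nearly closest to $p$ gives $(C_3)$. Since $\mathsf{TV}\le1$, the set of $\alpha$ satisfying $(C_\alpha)$ is closed, so it has a least element.

## 3 Upper Bounds

We first solve a general problem on a finite domain, and then reduce Theorem 1 to it.

### 3.1 Convex–Concave Constraints

Let $\Delta_K$ be the probability simplex in $\mathbb R^K$, with vertices $\mathbf 1_x$ for $x\in[K]$.

**Lemma 7.** *Let $G_1,\dots,G_n:\Delta_K\times\mathbb R^K\to\mathbb R$ be continuous, with $|G_j|\le B$ on $\Delta_K\times\Delta_K$. Assume that:*

- *$G_j(\cdot,p)$ is convex for every $p\in\Delta_K$;*
- *$G_j(z,\cdot)$ is concave and $B$-Lipschitz in $\ell_1$ for every $z\in\Delta_K$;*
- *for every $p\in\Delta_K$ there is $z\in\Delta_K$ with $\max_jG_j(z,p)\le v$.*

*Then, given $m$ samples from an unknown $p\in\Delta_K$, the algorithm below outputs $\hat z$ such that, with probability at least $1-\delta$,*
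$$\max_jG_j(\hat z,p)\le v+12B\sqrt{\ln(2n/\delta)/m}.$$

> **Meeting convex–concave constraints from samples**
>
> Set $\lambda=\sqrt{\ln(2n)/m}/B$. For $t=1,\dots,m$:
>
> 1. Let $w_t\in\Delta_n$ satisfy $w_{t,j}\propto\exp\big(\lambda\sum_{s<t}\ell_{s,j}(X_s)\big)$.
> 2. Find a saddle point $(z_t,p_t)$ of $\sum_jw_{t,j}G_j$ on $\Delta_K\times\Delta_K$, where $z$ minimizes and $p$ maximizes.
> 3. Choose supergradients $g_{t,j}$ of $G_j(z_t,\cdot)$ at $p_t$ such that $\sum_jw_{t,j}\langle g_{t,j},\mathbf 1_x-p_t\rangle\le0$ for all $x$.
> 4. Set $\ell_{t,j}(x)=G_j(z_t,p_t)+\langle g_{t,j},\mathbf 1_x-p_t\rangle$, and draw the sample $X_t$.
>
> Output $\hat z=\frac1m\sum_tz_t$.

*Proof.* The saddle point exists by the minimax theorem, and its value is at most $v$ by the third assumption. Since $p_t$ maximizes a finite concave function over $\Delta_K$, that function has a supergradient $g$ at $p_t$ with $\langle g,p'-p_t\rangle\le0$ for all $p'\in\Delta_K$. The sum rule splits $g$ as required in step 3 [Roc70, Theorems 27.4 and 23.8].

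Supergradients have $\ell_\infty$ norm at most $B$. Hence, for all $j$ and $x$,
$$|\ell_{t,j}(x)|\le3B,\qquad \sum_jw_{t,j}\ell_{t,j}(x)\le v,\qquad \mathbb E_{X\sim p}\,\ell_{t,j}(X)\ge G_j(z_t,p).$$
The last inequality is concavity.

By Hoeffding's lemma, the logarithm of $\sum_j\exp(\lambda\sum_{s\le t}\ell_{s,j}(X_s))$ grows by at most $\lambda v+\frac92\lambda^2B^2$ per round. It starts at $\ln n$. Therefore
$$\sum_t\ell_{t,j}(X_t)\le mv+6B\sqrt{m\ln(2n)}\qquad\text{for all }j.$$

The function $\ell_{t,j}$ is fixed before $X_t$ is drawn. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$,
$$\sum_tG_j(z_t,p)\le\sum_t\ell_{t,j}(X_t)+6B\sqrt{m\ln(2n/\delta)}\qquad\text{for all }j.$$
Divide by $m$ and use convexity in $z$. ∎

### 3.2 Proof of Theorem 1

**Discretization.** Let $\gamma=\epsilon/20$. Take a smallest $\gamma$-net $\mathcal Q^*\subseteq\mathcal Q$ and, if $\mathcal R\neq\Delta$, a smallest $\gamma$-net $\mathcal R^*\subseteq\mathcal R$. For each member $u$ of these nets, choose a step density $u^\circ$ with $\|u-u^\circ\|\le\gamma$, all on one grid.

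Add a cube on which every $u^\circ$ vanishes, and count any point outside the grid as belonging to this cube. For a density $p$, let $\bar p$ be the step density with the resulting cube probabilities. We identify step densities with their vectors of cube masses in $\Delta_K$. A sample from $p$ then gives a sample from $\bar p\in\Delta_K$.

For $c\in\mathcal Q^*$, Jensen's inequality on each cube, applied to (4) and to (1) respectively, gives
$$\Lambda_{c^\circ}(q,p)\le\Lambda_{c^\circ}(q,\bar p)\quad\text{if $q$ is a step density},\tag{5}$$
$$\Lambda_{c^\circ}(\bar q,p)\le\Lambda_{c^\circ}(q,p)\quad\text{if $p$ is a step density}.\tag{6}$$
For $q\in\Delta_K$, formula (4) extends $\Lambda_{c^\circ}(q,\cdot)$ to a concave $3$-Lipschitz function on $\mathbb R^K$. We apply Lemma 7 with $B=6$, and with $m$ large enough that its error term is at most $\gamma$. This is the stated sample size, which does not depend on $K$.

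**The case $\mathcal R=\Delta$.** Use the constraints $G_c(z,p)=\Lambda_{c^\circ}(z,p)$ for $c\in\mathcal Q^*$. For a step density $p$, condition $(C_\alpha)$ provides $q$ with $\Lambda_c(q,p)\le\gamma$ for all $c$. By Claim 6 and (6), $G_c(\bar q,p)\le4\gamma$. So the lemma applies with $v=4\gamma$.

Now let $p$ be the target, and output $\hat z$. With probability at least $1-\delta$, we have $\Lambda_{c^\circ}(\hat z,\bar p)\le5\gamma$ for all $c\in\mathcal Q^*$. Every member of $\mathcal Q$ is within $2\gamma$ of some $c^\circ$. So (5) and Claim 6 give
$$\mathsf{TV}(p,\hat z)-\alpha\,\mathsf{TV}(p,c)\le\Lambda_c(\hat z,p)\le11\gamma\qquad\text{for all }c\in\mathcal Q.$$

**The case of totally bounded $\mathcal R$.** Here we cannot average outputs. Instead we learn a substitute for the target, against which every output looks at least as bad. Use the constraints
$$G_{q,c}(z,p)=\Lambda_{c^\circ}(q^\circ,p)-\Lambda_{c^\circ}(q^\circ,z),\qquad q\in\mathcal R^*,\ c\in\mathcal Q^*.$$
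They are convex in $z$, concave in $p$, and zero at $z=p$. So the lemma applies with $v=0$. Together with (5), it gives, with probability at least $1-\delta$,
$$\Lambda_{c^\circ}(q^\circ,p)\le\Lambda_{c^\circ}(q^\circ,\hat z)+\gamma\qquad\text{for all }q\in\mathcal R^*,\ c\in\mathcal Q^*.$$

Apply $(C_\alpha)$ to the known density $\hat z$, with tolerance $\gamma$, and round the resulting member of $\mathcal R$ to the net. By Claim 6, this yields $q\in\mathcal R^*$ with $\Lambda_{c^\circ}(q^\circ,\hat z)\le10\gamma$ for all $c\in\mathcal Q^*$. Output $q$. Then $\Lambda_{c^\circ}(q^\circ,p)\le11\gamma$, and hence
$$\mathsf{TV}(p,q)-\alpha\,\mathsf{TV}(p,c)\le\Lambda_c(q,p)\le20\gamma=\epsilon\qquad\text{for all }c\in\mathcal Q.\qquad∎$$

## 4 Lower Bounds

The next lemma shows that an adversary can realize $\mathsf{TV}_c$.

**Lemma 8.** *Let $p,c$ be step densities on a common grid, let $m\in\mathbb N$, and let $\zeta\in(0,1)$. There is a random density $P$ with the following properties, where $X$ consists of $m$ independent samples from $P$.*

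1. *$\mathsf{TV}(P,c)=\mathsf{TV}(p,c)$ always.*
2. *The unconditional law of $X$ is within $\zeta$ of $p^m$ in total variation.*
3. *If an algorithm outputs a density $q$ on input $X$, then $\mathsf{TV}(P,q)\ge\mathsf{TV}_c(p,q)-\zeta$ with probability at least $1-\zeta$.*

*Proof.* Let $\tau=\zeta/3$, and let $\mu>0$ be small.

**Construction.** Cut each cube along the first coordinate into slabs of $p$-mass at most $\mu$. In each slab, view the first coordinate as a circle. A *random arc* of a given relative length is the part of the slab lying over a uniformly rotated arc of that length. Define $P$ independently on each slab as follows.

- If $p\le c$, let $P=c$ on a random arc of relative length $p/c$, and $P=0$ elsewhere.
- If $p>c$, let $P=c+(p-c)/\tau$ on a random arc of relative length $\tau$, and $P=c$ elsewhere.

Every slab has the same mass under $P$ as under $p$, and $\mathbb EP(x)=p(x)$. On each slab, $P-c$ does not change sign and has the same integral as $p-c$. This proves item 1.

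**The sample.** The slabs containing the sample points are independent of $P$ and are distributed as under $p^m$. They are distinct except with probability $m^2\mu$. Given distinct slabs, the points are independent and uniform in their slabs, because the rotations are independent and $\mathbb EP=p$. The same holds under $p^m$. This proves item 2 when $m^2\mu\le\zeta$.

**The error.** Fix a density $q$. Where $p\le c$, we have $\mathbb E[P\wedge q]=(p/c)(q\wedge c)$. Where $p>c$, we have $\mathbb E[P\wedge q]\le q\wedge c+\tau q$. Therefore
$$\mathbb E\int P\wedge q\le1-\mathsf{TV}_c(p,q)+\tau.\tag{7}$$

Now condition on $X$ and on the algorithm's coins, which fixes $q$. The slabs containing sample points contribute at most $m\mu$ to $\int P\wedge q$. In the other slabs the rotations are still independent and uniform. Each such slab contributes a number between $0$ and its mass. So their total contribution has variance at most $\mu$, and its mean is at most the right side of (7).

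By Chebyshev's inequality,
$$\int P\wedge q\le1-\mathsf{TV}_c(p,q)+2\tau+m\mu$$
except with probability $\mu/\tau^2$. Item 3 follows for small $\mu$. ∎

*Proof of Theorem 2.* Suppose $(C_\alpha)$ fails at $p$. Choose $\gamma>0$ such that $\sup_c\Lambda_c(q,p)>20\gamma$ for every $q\in\mathcal R$. Take a $\gamma$-net $c_1,\dots,c_n$ of $\mathcal Q$, and step densities $p^\circ,c_i^\circ$ on a common grid within $\gamma$ of $p,c_i$. By Claim 6,
$$\max_i\Lambda_{c_i^\circ}(q,p^\circ)>11\gamma\qquad\text{for every }q\in\mathcal R.$$

Take any algorithm with outputs in $\mathcal R$ and any $m$, and run the algorithm on $m$ samples from $p^\circ$. For some $i$, its output satisfies $\Lambda_{c_i^\circ}(q,p^\circ)>11\gamma$ with probability at least $1/n$.

Apply Lemma 8 to $p^\circ$ and $c_i^\circ$ with $\zeta=\min\{\gamma,1/(4n)\}$. When the target is $P$, with probability at least $1/(2n)$,
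$$\mathsf{TV}(P,q)\ge\mathsf{TV}_{c_i^\circ}(p^\circ,q)-\gamma>\alpha\,\mathsf{TV}(P,c_i^\circ)+10\gamma\ge\alpha\cdot\mathsf{opt}+8\gamma.$$
Hence some realization of $P$ makes the algorithm fail with at least this probability. Since $\gamma$ and $n$ do not depend on $m$, the class is not $\alpha$-learnable by $\mathcal R$. ∎

**Remark 1.** These targets satisfy $\mathsf{opt}\le\sup_{c\in\mathcal Q}\mathsf{TV}(p,c)+2\gamma$, and $\gamma$ may be taken arbitrarily small.

## 5 Regular Models

Write $q_0=q_{\theta_0}$ and $S=\{q_0>0\}$, and let $D:\mathbb R^d\to E$ be the derivative at $\theta_0$. Every $f\in E$ has integral zero. It also vanishes almost everywhere outside $S$, since there the quotient $(q_{\theta_0+tv}-q_0)/t$ is nonnegative for $t>0$ and nonpositive for $t<0$.

In (2) it suffices to consider $h$ supported in $S$. Indeed, the function
$$h\,1_S+\Big(\int_{S^c}h\Big)q_0\tag{8}$$
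has integral zero and is at least as close as $h$ to every $f\in E$.

The next claim says that the last term of (3) is locally negligible.

**Claim 9.** *Let $p_t,q_t,c_t$ be densities such that, as $t\downarrow0$, we have $q_t\to q_0$, $c_t\to q_0$ and $(c_t-p_t)/t\to g$ in $L_1$, with $g$ supported in $S$. Then*
$$\mathsf{TV}_{c_t}(p_t,q_t)=\mathsf{TV}(p_t,c_t)+\mathsf{TV}(q_t,c_t)-o(t).$$

*Proof.* Let $u_t=(c_t-q_t)_+/c_t\in[0,1]$. Then $\int q_0u_t\le\|q_0-c_t\|+\|c_t-q_t\|\to0$. For every $A>0$,
$$\frac1t\int(c_t-p_t)_+u_t\le o(1)+A\int q_0u_t+\int_{|g|>Aq_0}|g|.$$
Let $t\to0$ and then $A\to\infty$, and use (3). ∎

### 5.1 Proof of Theorem 3

**The improper factor.** It is at most $2$ by $(C_2)$ and Theorem 1. Suppose $\mathcal Q_r$ is $\alpha$-learnable with $\alpha\in[1,2]$, so that $(C_\alpha)$ holds by Theorem 2. Apply it to $p=q_0$. The constraint for $c=q_0$ forces a minimizing sequence of outputs to converge to $q_0$. By continuity,
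$$\mathsf{TV}_c(q_0,q_0)\le\alpha\,\mathsf{TV}(q_0,c)\qquad\text{for all }c\in\mathcal Q_r.$$
Take $c=q_{\theta_0+tv}$ with $v\ne0$, and let $t\downarrow0$. Claim 9 gives $\alpha\ge2$.

**The proper factor, upper bound.** Let $\kappa=\kappa(E)$. We have $\kappa<2$ by Bohnenblust's theorem, quoted in Section 5.2. Fix a small $\omega\in(0,\frac12)$. Choose $r_0$ such that
$$\|q_\theta-q_\eta-D(\theta-\eta)\|\le\omega\|D(\theta-\eta)\|$$
whenever $\theta$ and $\eta$ are within $r_0$ of $\theta_0$. We verify $(C_\alpha)$ for $\mathcal Q_r$ and the compact output class $\mathcal Q_{r_0}$, when $r$ is small.

Given $p$, let $q_{\eta_0}$ be a closest point of $\mathcal Q_r$, and let $h=p-q_{\eta_0}$. If $\|h\|\ge\operatorname{diam}\mathcal Q_r$, take $q=q_{\eta_0}$. Then $\|q-c\|\le\|p-c\|$ for all $c\in\mathcal Q_r$.

Otherwise, let $e=Dv$ satisfy (2), and take $q=q_{\eta_0+v}$. Since $\|e\|\le\kappa\|h\|\le2\operatorname{diam}\mathcal Q_r$, this density lies in $\mathcal Q_{r_0}$ for small $r$.

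Consider $c=q_\eta\in\mathcal Q_r$, and put $f=D(\eta-\eta_0)$. We have $\|c-q_{\eta_0}\|\le2\|p-c\|$, and so $\|f\|\le4\|p-c\|$. It follows that $\|h-f\|\le(1+4\omega)\|p-c\|$, and therefore
$$\|q-c\|\le(1+\omega)\|e-f\|\le(1+\omega)(1+4\omega)\,\kappa\,\|p-c\|.$$
By Claim 6, $(C_\alpha)$ holds with $\alpha=1+(1+\omega)(1+4\omega)\kappa$. Apply Theorem 1 and let $\omega\to0$.

**The proper factor, lower bound.** Let $0\le\kappa'<\kappa(E)$, and take $h$ for which no $e$ satisfies (2) with $\kappa'$. Each constraint in (2) defines a compact ball in $E$, so finitely many of them are already inconsistent. Thus there are $f_i=Dv_i$, $i\le n$, with
$$\min_{e\in E}\ \max_i\ \big(\|e-f_i\|-\kappa'\|h-f_i\|\big)>0.\tag{9}$$
This survives the replacement (8) and small perturbations of $h$ in $L_1$. After truncating $h$ and subtracting a small multiple of $q_0$, we may therefore assume that $\int h=0$ and $|h|\le Aq_0$ for some $A$.

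For small $t>0$, the function $p_t=q_0+th$ is a density. Put $c_{i,t}=q_{\theta_0+tv_i}$ and $\alpha=1+\kappa'$. We claim that for all small $t$, condition $(C_\alpha)$ fails at $p_t$ for the class $\{c_{i,t}\}_{i\le n}$ and $\mathcal R=\mathcal M$.

If not, then along a sequence $t\downarrow0$ there are $q_t\in\mathcal M$ with
$$\mathsf{TV}_{c_{i,t}}(p_t,q_t)\le\alpha\,\mathsf{TV}(p_t,c_{i,t})+t^2\qquad\text{for all }i.$$
By Claim 6, $\|q_t-q_0\|=O(t)$. By regularity, the parameter of $q_t$ is $\theta_0+O(t)$. Hence $(q_t-q_0)/t$ converges along a subsequence to some $e\in E$. Divide by $t$ and use Claim 9. We obtain $\|e-f_i\|\le\kappa'\|h-f_i\|$ for all $i$, which contradicts (9).

For small $t$ the finite class lies in $\mathcal Q_r$. So Theorem 2 gives $\alpha(\mathcal Q_r,\mathcal M)\ge1+\kappa'$. By Remark 1, the hard targets can be taken with $\mathsf{opt}=O(t)$. ∎

### 5.2 Proof of Theorem 4

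**Item 1.** Bohnenblust [Boh38] proved that every $d$-dimensional subspace of a $(d+1)$-dimensional real normed space is the range of a projection of norm at most $2d/(d+1)$. Applying this in $E+\mathbb Rh$ gives $\kappa(E)\le2d/(d+1)$.

For equality we use the configuration behind the lower bound for mixtures in [AACS26]. Let $u_0,\dots,u_d$ have disjoint supports, norm one and integral zero, and let
$$E=\Big\{\sum_ja_ju_j:\ \sum_ja_j=0\Big\}.$$
If the $u_j$ are bounded and supported in $[0,1]$, this is the tangent space of the model $1_{[0,1]}+\sum_{j=1}^d\theta_j(u_j-u_0)$, for $\theta$ near $0$.

Put $h=-\frac1{d+1}\sum_ju_j$ and $f_i=h+u_i\in E$, so that $\|h-f_i\|=1$. Any $e\in E$ can be written as $h+\sum_jy_ju_j$ with $\sum_jy_j=1$. Some $y_i$ is at most $1/(d+1)$, and then
$$\|e-f_i\|\ge2(1-y_i)\ge\frac{2d}{d+1}.$$

In the Laplace model we may take $\theta_0=0$, so that $Dv=q_0\sum_iv_i\operatorname{sign}(x_i)$. For each of the four $\sigma\in\{\pm1\}^3$ with $\sigma_1\sigma_2\sigma_3=1$, let $u_\sigma$ equal $4q_0$ on the orthant $\sigma$, $-4q_0$ on the orthant $-\sigma$, and $0$ elsewhere. Then $Dv=\frac14\sum_\sigma\langle v,\sigma\rangle u_\sigma$. The four vectors $\sigma$ sum to zero and span $\mathbb R^3$, so $E$ has the form above.

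**Item 2.** Take a plane in $E$. By John's theorem it has a Euclidean norm with $|f|\le\|f\|\le\sqrt2|f|$. Let $f_1,f_2,f_3$ be a Euclidean equilateral triangle of side one, centered at $0$, and let $h$ be the pointwise median of the $f_i$. Rotating the triangle by $\pi$ negates $h$. By continuity, some rotation has $\int h=0$, and we fix it.

The function $h$ lies pointwise between any two of the $f_i$. So for $i\ne j$,
$$\|h-f_i\|+\|h-f_j\|=\|f_i-f_j\|.\tag{10}$$

Suppose $\kappa(E)=1$, and take $e$ from (2). Then (10) holds with $e$ in place of $h$. So $e$ also lies almost everywhere between any two of the $f_i$, which means that $h=e\in E$.

The median agrees with one of the $f_i$, say $f_1$, on a subset of $S$ of positive measure. The assumption on the scores gives $h=f_1$. But then, for $\{i,j\}=\{2,3\}$, the left side of (10) is at least $2$ and the right side is at most $\sqrt2$. Hence $\kappa(E)>1$.

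**Item 3** is proved in Appendix A. ∎

## 6 Gaussians and Cubes

We need the form of Jung's theorem for balls of unequal radii (see [Grü59]), and we include its proof.

**Lemma 10.** *Let $\rho:\mathbb R^d\to[0,\infty)$ satisfy $|\eta-\eta'|\le\rho(\eta)+\rho(\eta')$ for all $\eta,\eta'$. Then some $\theta$ satisfies $|\theta-\eta|\le J_d\,\rho(\eta)$ for all $\eta$.*

*Proof.* By compactness it suffices to treat finitely many points $\eta_i$ with positive radii $\rho_i$. Let $\theta$ minimize $\max_i|\theta-\eta_i|/\rho_i$, and suppose the minimum $J$ is positive.

For the indices attaining the maximum, write $\eta_i=\theta+J\rho_iu_i$ with $|u_i|=1$. The convex hull of these $u_i$ contains $0$, since otherwise $\theta$ could be improved. By Carathéodory's theorem, $\sum_iw_iu_i=0$ for a convex combination of at most $d+1$ of them.

Take $i$ with $w_i\ge1/(d+1)$. The inner product with $u_i$ shows that $\langle u_i,u_j\rangle\le-1/d$ for some $j$. Projecting on the direction of $u_i-u_j$ gives
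$$\rho_i+\rho_j\ge|\eta_i-\eta_j|\ge J(\rho_i+\rho_j)\frac{|u_i-u_j|}2\ge\frac{J}{J_d}(\rho_i+\rho_j).\qquad∎$$

### 6.1 Proof of Theorem 5

In items 1–3, $q_\theta$ is the density of $N(\theta,I_d)$.

**Item 1.** With the stated sample size and with probability at least $1-\delta$, the empirical measure of every half-space is within $\epsilon$ of its probability [DL01]. Assume this event.

For a unit vector $v$, let $M(v)$ be the midpoint of the set of sample medians of $\langle v,X\rangle$. Then $M(-v)=-M(v)$. Put
$$\rho(\eta)=\sup_{|v|=1}\big(\langle v,\eta\rangle-M(v)\big).$$
Taking $v=\pm(\eta-\eta')/|\eta-\eta'|$ shows that Lemma 10 applies. The learner outputs $q_\theta$ for the $\theta$ that it provides.

Fix $\eta$, and write $\rho=\rho(\eta)$. The half-space $\{x:\langle v,x\rangle\le M(v)\}$ has $p$-mass at least $\frac12-\epsilon$ and $q_\eta$-mass $\Phi(M(v)-\langle v,\eta\rangle)$. Hence
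$$r:=\Phi(\rho)-\tfrac12\le\mathsf{TV}(p,q_\eta)+\epsilon,\qquad\text{while}\qquad\mathsf{TV}(q_\theta,q_\eta)\le2\Phi(J_d\rho/2)-1.$$
The last quantity is at most $\min\{1,J_d\rho/\sqrt{2\pi}\}\le J_dr+O(r^3)$. The triangle inequality gives error at most $(1+J_d)\mathsf{opt}+O(\mathsf{opt}^3+\epsilon)$.

For the other bound, use $J_d\le\sqrt2$. The ratio
$$\frac{2\Phi(\rho/\sqrt2)-1}{\Phi(\rho)-\frac12}$$
increases with $\rho$, because both terms vanish at $0$ and the ratio of their derivatives is $\sqrt2e^{\rho^2/4}$. At $\rho=1.22$ it is less than $0.612/0.388<1.6$. So $\mathsf{TV}(q_\theta,q_\eta)\le1.6r$ when $\rho\le1.22$. When $\rho>1.22$, we have $2.6r>1$. In both cases,
$$\mathsf{TV}(p,q_\theta)\le2.6\big(\mathsf{TV}(p,q_\eta)+\epsilon\big).$$
Take the infimum over $\eta$ and rescale $\epsilon$.

**Item 2.** By translation we may take $\theta_0=0$. The tangent space consists of the functions $f_\eta=\langle\eta,x\rangle q_0$, and $\|f_\eta\|=\sqrt{2/\pi}\,|\eta|$. Lemma 10, applied to $\rho(\eta)=\sqrt{\pi/2}\,\|h-f_\eta\|$, gives $\kappa(E)\le J_d$.

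For the lower bound, take unit vectors $\eta_1,\eta_2,\eta_3$ with sum zero, and let $h$ be the pointwise median of the $f_{\eta_i}$. It is an odd function, so $\int h=0$. The three equations (10) give
$$\|h-f_{\eta_i}\|=\sqrt{2/\pi}\cdot\frac{\sqrt3}2\qquad\text{for each }i.$$
Every $\theta$ is at distance at least $1$ from some $\eta_i$. So $\kappa(E)\ge2/\sqrt3$. Now apply Theorem 3, whose proof also gives the assertion about small $\mathsf{opt}$.

**Item 3.** The lower bounds follow from Theorem 3. For the upper bound, let $\theta$ be a median of $p$, and let $q=q_\theta$ and $c=q_\eta$. We show that $\mathsf{TV}_c(p,q)\le2\,\mathsf{TV}(p,c)$. By symmetry, assume $\eta\ge\theta$.

On $(\theta,\infty)$, the function $(c-p)_+$ is at most $c$ and has integral at least $\int_\theta^\infty c-\frac12=\int_\theta^\eta c$. The weight $2-(q\wedge c)/c$ is positive and nondecreasing. So the weighted integral is smallest when this mass is placed as far left as possible:
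$$\int\Big(2-\frac{q\wedge c}{c}\Big)(c-p)_+\ \ge\ \int_\theta^\eta(2c-q\wedge c).$$
On each of $(-\infty,\theta)$ and $(\eta,\infty)$, the integral of $q\wedge c$ is $\frac12-\int_\theta^\eta c$. Hence the right side equals $\mathsf{TV}(q,c)$, and (4) gives the claim.

By the uniform convergence used in item 1, with probability at least $1-\delta$ the sample median is an exact median of some density within total variation $\epsilon$ of $p$. The Gaussian centered there has error at most $2\,\mathsf{opt}+3\epsilon$.

**Item 4.** The class is compact in $L_1$, so Theorems 1 and 2 apply. Given $p$, let $a=p\wedge1$. For a cube $A$ of the class and $c=1_A$,
$$\mathsf{TV}(p,c)=1-\int_Aa,\qquad\mathsf{TV}_c(p,q)=1-\int_Aa\,(q\wedge1).$$

*Proper upper bound.* Let $A'$ maximize $\int_{A'}a$ over the class, and let $q=1_{A'}$. Since $\int a\le1$,
$$\int_{A\cap A'}a\ge\int_Aa+\int_{A'}a-1\ge2\int_Aa-1.$$
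This is $(C_2)$.

*Improper upper bound.* Let $s(x)=\sum_{z\in\mathbb Z^d}a(x+z)$, so that $\int_As=\int a\le1$ for every $A$. Let
$$b=\Big(\frac32-\frac s{2a}\Big)_+,$$
with $b=0$ where $a=0$. Then $b\le1$ and $ab\ge(3a-s)/2$.

Suppose $b$ is positive at $j$ points of a coset $x+\mathbb Z^d$. By the Cauchy–Schwarz inequality, its sum over the coset is at most $(3j-j^2)/2\le1$. Hence $\int b\le1$, and there is a density $q\ge b$. It satisfies
$$\mathsf{TV}_c(p,q)\le1-\frac32\int_Aa+\frac12=\frac32\,\mathsf{TV}(p,c).$$

*Lower bounds.* Let $c_0$ and $c_1$ be uniform on $[0,1]^d$ and on $[1,2]\times[0,1]^{d-1}$.

First take $p=(c_0+c_1)/2$, so that $\mathsf{TV}(p,c_i)=\frac12$. Any $q$ gives mass at most $\frac12$ to one of the two cubes, and for that cube $\mathsf{TV}_{c_i}(p,q)\ge\frac34$. So the improper factor is at least $3/2$.

Next take $p$ uniform on $([0,\frac12]\cup[\frac32,2])\times[0,1]^{d-1}$. Again $\mathsf{TV}(p,c_i)=\frac12$. Every cube of the class misses one of the two pieces up to a null set, and then $\mathsf{TV}_{c_i}(p,q)=1$ for the corresponding $i$. So the proper factor is at least $2$. ∎

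## A Proof of Theorem 4, Item 3

By (8) we may assume that $h$ is supported in $S$. Divide all functions by $q_0$, so that $\|\cdot\|$ becomes the $L_1$ norm under the probability $q_0$, and $E$ becomes the space of scores.

If $h\in E$, take $e=h$. Otherwise, rescale so that $\min_{f\in E}\|h-f\|=1$, and let $f_0$ attain the minimum. Note that $C\ge1$. Put
$$\tau=\frac1{40C^2},\qquad B=\{f\in E:\|h-f\|\le1+\tau\}.$$
The set $B$ is compact and convex.

**Claim 11.** *Some $e_1\in B$ satisfies $\|e_1-f\|\le2-2\tau$ for all $f\in B$.*

*Proof.* By the minimax theorem, it suffices to show that $L:=\mathbb E\|f-f'\|\le2-2\tau$ whenever $f,f'$ are independent draws from one finitely supported distribution on $B$.

Draw $x\sim q_0$ independently. Let $Z=f(x)-h(x)$, $Z'=f'(x)-h(x)$ and $Y=|Z-Z'|$, so that $\mathbb EY=L$. We have
$$|Z|+|Z'|-Y=2\int_0^\infty\big(1_{Z,Z'>t}+1_{Z,Z'<-t}\big)\,dt.$$
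Given $x$, the variables $Z,Z'$ are independent and identically distributed. Take expectations, and use $2(a^2+b^2)\ge(a+b)^2$ and Jensen's inequality in $x$. This gives
$$2(1+\tau)-L\ge\int_0^\infty\Pr(|Z|>t)^2\,dt\ge\frac18\int_0^\infty\Pr(Y>t)^2\,dt,$$
where the last step uses $\Pr(Y>2t)\le2\Pr(|Z|>t)$.

Put $T=C^2(1+\tau)$. By assumption, $\mathbb EY^2\le C^2\,\mathbb E\|f-f'\|^2\le2TL$. Since $(Y-T)_+\le Y^2/(4T)$, we get $\int_0^T\Pr(Y>t)\,dt\ge L/2$. By the Cauchy–Schwarz inequality,
$$\int_0^\infty\Pr(Y>t)^2\,dt\ge \frac{L^2}{4T}.$$

So $y=L/(1+\tau)$ satisfies $2-y\ge y^2/(32C^2)$. If $y>2-4\tau$, then $y>1.9$ and the right side exceeds $4\tau$, a contradiction. Hence $L\le(1+\tau)(2-4\tau)\le2-2\tau$. ∎

Take $e=(e_1+f_0)/2$. Let $f\in E$ and $r=\|h-f\|\ge1$. If $f\in B$, then
$$\|e-f\|\le(1-\tau)+\frac{r+1}2\le(2-\tau)\,r.$$
If $f\notin B$, then $r>1+\tau$, and
$$\|e-f\|\le r+1+\frac\tau2\le\Big(2-\frac{\tau}{2(1+\tau)}\Big)r.$$
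Both factors are at most $2-1/(82C^2)$. Thus $\kappa(E)\le2-1/(82C^2)$, and Theorem 3 completes the proof. ∎
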